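# NM-STORM: Minimax Sample Complexity at Low Communication and Memory Cost in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized non-convex learning methods are judged by their sample, communication, and memory complexities. The GT-STORM algorithm of Zhang, Liu, Zhu, and Bentley finds an $\epsilon^2$-stationary point on $m$ nodes with $\tilde O(m^{1/2}\epsilon^{-3})$ samples and $\tilde O(m^{-1/2}\epsilon^{-3})$ communication rounds, assuming bounded gradients. Later work lowered both costs, but left the optimal sample complexity open when the nodes differ in their noise levels $\sigma_i$ and smoothness constants $L_i$.

We propose a node-wise momentum algorithm, NM-STORM, and prove that it is minimax optimal up to universal constants, for every profile $(\sigma_i,L_i)$ and among all randomized algorithms. With initial gap $\Delta$, the leading term of the optimal sample complexity is
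$$\Big(\frac1m\sum_{i=1}^m\sqrt{\sigma_iL_i}\Big)^2\frac{\Delta}{\epsilon^3}.$$
The algorithm does not require bounded gradients. It uses $\tilde O(\epsilon^{-2})$ rounds and can run with one auxiliary vector per node. Our analysis also closes the gap left open by Chen, Wei, and Luo (2026) under network-averaged smoothness.

## 1 Introduction

Training data are often spread over devices that cannot pool them. In network consensus optimization, each device keeps a copy of the model, improves it with local samples, and exchanges vectors with its neighbors. Such a method spends three resources: gradient samples, communication rounds, and local memory.

Zhang et al. [1] designed GT-STORM to keep all three low. With $T$ samples per node, their main theorem gives a stationarity error of $\tilde O(m^{-1/3}T^{-2/3})$. It assumes bounded gradients and describes every node by the same two constants $\sigma$ and $L$. Xin et al. [2, 3] removed the gradient bound and obtained the rate $O((mT)^{-2/3})$.

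Nodes with different data, however, rarely have the same noise or curvature. Chen, Wei, and Luo [4] showed that unequal sampling can then save a factor polynomial in $m$. Theirs is the best sample bound we know of, but its leading term does not match their lower bound, and they leave this as an open problem. We therefore ask: *What is the best convergence rate for a given collection of nodes, and can it be reached with little communication and memory?*

We answer both parts. Our contributions are the following.

- We propose NM-STORM, in which each node has its own momentum parameter as well as its own sampling rate. The leading term of its sample complexity is never of larger order than that of [4]. It can be smaller by a factor of $m$ when all $L_i$ are equal, and by an unbounded factor in general.
- We prove matching lower bounds for all randomized algorithms, even with free communication. These determine the minimax error for arbitrary per-node sample budgets above a universal constant, and the minimax total sample complexity. We also settle the open problem of [4] under the assumptions of that paper.
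- We show that the optimal sample complexity is compatible with $\tilde O(\epsilon^{-2})$ rounds and with the memory of GT-STORM. In the setting of [1], a second auxiliary vector removes the logarithm from the leading communication term once $\epsilon\le\sigma/m$.

Section 2 gives the model and reviews earlier work. Section 3 presents the algorithm, the theorems, and the key lemmas. Section 4 works through examples, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Preliminaries and Related Work

### 2.1 Network Consensus Optimization

The $m$ nodes of a connected undirected graph solve
$$\min_{x\in\mathbb R^p}f(x)=\frac1m\sum_{i=1}^mf_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(x;\zeta),$$
from a common initial point $x^0$. They communicate through a symmetric doubly stochastic matrix $W$ supported on the graph. We write $\lambda=\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$ and $\chi=(1-\lambda)^{-1/2}$.

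For a stack $\mathbf x=(x_1,\dots,x_m)$, let $\bar x$ be its average and let $\Pi\mathbf x=\mathbf x-\mathbf 1\otimes\bar x$. As in [1], the *error* of a random output $\mathbf x$ is
$$\mathbb E\Big[\|\nabla f(\bar x)\|^2+\frac1m\|\Pi\mathbf x\|^2\Big].\tag{1}$$
The output is *$\epsilon^2$-stationary* if its error is at most $\epsilon^2$.

**Definition 1 (Sample Complexity).** Each node has its own independent stream of i.i.d. samples. These are accessible only through incremental first-order oracle (IFO) calls, which return $(f_i(x;\zeta),\nabla f_i(x;\zeta))$. A sample may be reused in any number of calls. The sample complexity is the expected number of calls over all nodes.

**Definition 2 (Communication Complexity).** This is the number of rounds, where one round lets every node send one vector of $\mathbb R^p$ to its neighbors.

**Definition 3 (Memory Complexity).** This is the total dimension of the auxiliary vectors that a node keeps between iterations. Following [1], model iterates and the workspace for evaluating gradients are not counted.

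We denote power means by $\langle c\rangle_r=(\frac1m\sum_ic_i^r)^{1/r}$ and put $\bar L=\langle L\rangle_1$. The vector with entries $\sigma_iL_i$ is written $\sigma L$. In our results, $O$, $\Omega$, and $\Theta$ hide only universal constants.

### 2.2 Related Work

**1) Centralized First-Order Methods.** SPIDER [7], STORM [5], and Hybrid-SGD [6] reach a sample complexity of order $\epsilon^{-3}$, up to logarithms. Arjevani et al. [8] proved this order optimal by adding Bernoulli noise to the chain construction of Carmon et al. [9]. Our lower bound borrows three devices from [8, 9]: a chain of hidden coordinates, Bernoulli disclosure, and a random embedding combined with a soft projection.

For finite sums with exact component gradients, Tyurin et al. [10] studied importance sampling under a weighted smoothness condition, which we also use. Peng et al. [12] proved the tight finite-sum lower bound under a common individual smoothness constant. Momentum variance reduction with intermittently active nodes appears in [11].

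**2) Decentralized Optimization Algorithms.** GT-STORM [1], GT-HSGD [2], and DEEPSTORM [17] combine recursive momentum with gradient tracking [13], using one momentum parameter for all nodes. ProxGT-SR-O [3] and D-NSS-VR [4] use accelerated gossip and refresh all nodes at the same times. The table lists leading sample terms as $\epsilon\to0$ and omits initialization rounds.

| Method | Samples | Rounds |
|---|---|---|
| GT-STORM [1] | $\tilde O(m^{1/2}\epsilon^{-3})$ | $\tilde O(m^{-1/2}\epsilon^{-3})$ |
| GT-HSGD [2] | $(L_{\max}\Delta+\langle\sigma\rangle_2^2)^{3/2}\epsilon^{-3}$ | samples divided by $m$ |
| ProxGT-SR-O [3] | $L_{\max}\langle\sigma\rangle_2\Delta\epsilon^{-3}$ | $\chi(L_{\max}\Delta\epsilon^{-2}+\langle\sigma\rangle_2\epsilon^{-1})\ln m$ |
| D-NSS-VR [4] | $\langle L\rangle_2\langle\sigma\rangle_1\Delta\epsilon^{-3}$ | $\chi(\langle L\rangle_2\Delta\epsilon^{-2}+\langle\sigma\rangle_1\epsilon^{-1})\ln m$ |
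| **NM-STORM** | $\langle\sigma L\rangle_{1/2}\Delta\epsilon^{-3}$ (optimal) | $\chi\bar L\Delta\epsilon^{-2}\ln(2\kappa)$, with $1\le\kappa\le m$ |

Hölder's inequality gives
$$\langle\sigma L\rangle_{1/2}\le\langle L\rangle_2\langle\sigma\rangle_{2/3}\le\langle L\rangle_2\langle\sigma\rangle_1 .$$

The closest work is [4], from which we take the idea of node-specific batch sizes. It assumes a network-averaged smoothness constant $\hat L$. Its upper bound has leading term $\hat L\langle\sigma\rangle_1\Delta\epsilon^{-3}$. Its lower bound, proved for linear-span algorithms, has leading term $\hat L\langle\sigma\rangle_{2/3}\Delta\epsilon^{-3}$. Remark 4.4 there poses the gap as an open problem.

For communication, $\Omega(\chi L\Delta\epsilon^{-2})$ rounds are necessary for the standard class of gossip methods on worst-case graphs [15, 16].

## 3 A Node-Wise Stochastic Recursive Momentum Algorithm

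We describe the algorithm in Section 3.1, state the results in Section 3.2, and lay out their proofs in Section 3.3.

### 3.1 The NM-STORM Algorithm

The design comes from a rough calculation. Suppose node $i$ runs a STORM estimator with forgetting rate $a$ and batch size $b$ along steps of length $h$. Its mean squared error settles near
$$\frac{a\sigma_i^2}{b}+\frac{L_i^2h^2}{ab}.$$
The best rate is $a\approx L_ih/\sigma_i$, which depends on the node. We therefore give each node its own $a_i$.

GT-STORM mixes the estimators before damping them, so it cannot damp each node's error at a separate rate. We keep the estimators local and track their average, as in [2]. The best batch size $b_i$ may be far below one, so we draw a Poisson number of samples with mean $b_i$.

For communication we use Chebyshev gossip [14]. Given $\rho\in(0,1]$, let $k=\lceil\chi\ln(2/\rho)\rceil$, and let $c_1,\dots,c_k$ be the roots of the Chebyshev polynomial $\mathsf T_k$. The operator $\mathrm{Mix}_\rho$ applies the matrices $(W-\lambda c_jI)/(1-\lambda c_j)$ in turn. This takes $k$ rounds and needs no stored history. The product of these matrices is $\mathsf T_k(W/\lambda)/\mathsf T_k(1/\lambda)$, or exact averaging if $\lambda=0$. Since $\mathsf T_k(1/\lambda)\ge\frac12e^{k/\chi}$, the operator preserves averages and satisfies
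$$\|\Pi\,\mathrm{Mix}_\rho(\mathbf x)\|\le\rho\|\Pi\mathbf x\|.\tag{2}$$

---

**Algorithm 1: Node-wise Momentum STORM (NM-STORM).**

**Initialization:**

1. Node $i$ sets $x_{i,0}=x^0$ and lets $u_{i,0}$ be the average of $B_i$ stochastic gradients at $x^0$. Set $\mathbf v_0=\mathrm{Mix}_{\rho_0}(\mathbf u_0)$.

**Main Loop:**

2. For $t=0,\dots,T-1$:

   a) Set $\mathbf x_{t+1}=\mathrm{Mix}_\rho(\mathbf x_t-\eta\mathbf v_t)$.

   b) Each node independently draws a fresh batch $\mathcal S_{i,t}$ of $\mathrm{Poisson}(b_i)$ size and sets
   $$u_{i,t+1}=u_{i,t}+\frac1{b_i}\sum_{\zeta\in\mathcal S_{i,t}}\big[\nabla f_i(x_{i,t+1};\zeta)-(1-a_i)\nabla f_i(x_{i,t};\zeta)-a_iu_{i,t}\big].$$

   c) Set $\mathbf v_{t+1}=\mathrm{Mix}_\rho(\mathbf v_t+\mathbf u_{t+1}-\mathbf u_t)$.

3. Output $\mathbf x_{\hat t}$, where $\hat t$ is uniform on $\{0,\dots,T-1\}$. If $\eta>1$, first apply $\mathrm{Mix}_{1/\eta}$ to it.

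**Low-memory version:** take $\mathbf v_t=\mathbf u_t$ for all $t$, and use $\rho\rho_0/T$ in place of $\rho$ in Step 2a.

---

The index $\hat t$ can be drawn in advance and the run stopped there. Algorithm 1 then stores only $u_i$ and $v_i$, so its memory complexity is $2p$. The low-memory version has memory complexity $p$, the same as GT-STORM.

### 3.2 Main Theoretical Results

Write $\delta_i(x,y)=\mathbb E_\zeta\|\nabla f_i(x;\zeta)-\nabla f_i(y;\zeta)\|^2$.

**Assumption 1.** There are constants $\Delta>0$, $L_i>0$, and $\sigma_i\ge0$ such that, for all $i,x,y$:

(a) *Finite gap:* $f(x^0)-\inf f\le\Delta$.

(b) *Node-wise average smoothness:* $\delta_i(x,y)\le L_i^2\|x-y\|^2$.

(c) *Node-wise variance:* $\mathbb E\nabla f_i(x;\zeta)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma_i^2$.

The assumption of [1] is the case $L_i=L$, $\sigma_i=\sigma$, together with a global gradient bound that we drop. By Jensen's inequality $f$ is $\bar L$-smooth. Hence $x^0$ itself has error at most $2\bar L\Delta$.

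Algorithms may know the constants above, the network, and a number $G_0$ with $G_0^2\ge\frac1m\sum_i\|\nabla f_i(x^0)\|^2$. The number $G_0$ enters only a logarithm in the communication cost. "Minimax" refers to the best randomized algorithm against the worst instance, over all dimensions $p$.

**Theorem 1 (Optimal Rate).** *There is a universal constant $N_0$ with the following property. Let node $i$ be allowed $N_i\ge N_0$ IFO calls in expectation. Under Assumption 1, on every network, the minimax error (1) is $\Theta(\min\{\bar L\Delta,\mathcal R\})$, where*
$$\mathcal R=\Big(\frac{\Delta}{m^2}\sum_i\frac{\sigma_iL_i}{N_i}\Big)^{2/3}+\frac1{m^2}\sum_i\frac{\sigma_i^2}{N_i}+\frac\Delta m\Big(\sum_i\frac{L_i^2}{N_i^2}\Big)^{1/2}.$$
*It is attained by either version of Algorithm 1, or by returning $x^0$.*

In the setting of [1], with $N_i=T$, this reads
$$\mathcal R=\Big(\frac{\Delta L\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}+\frac{L\Delta}{\sqrt m\,T},$$
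in place of $\tilde O(m^{-1/3}T^{-2/3})$. The next theorem lets the algorithm divide its calls among the nodes, adaptively if it wishes.

**Theorem 2 (Optimal Complexity).** *There is a universal $c>0$ such that, under Assumption 1 and for $\epsilon^2\le c\bar L\Delta$, the minimax sample complexity of finding an $\epsilon^2$-stationary point is*
$$\Theta\Big(\frac{\langle\sigma L\rangle_{1/2}\Delta}{\epsilon^3}+\frac{\langle\sigma\rangle_1^2}{\epsilon^2}+\frac{\sqrt m\,\langle L\rangle_{2/3}\Delta}{\epsilon^2}+m\Big).\tag{3}$$
*Both versions of Algorithm 1 attain it. Put $\iota=\ln(2m+G_0/\epsilon+\bar L\Delta/\epsilon^2+1/\bar L)$.*

(i) *With memory $p$, the communication complexity is $O(\chi\iota\bar L\Delta\epsilon^{-2})$.*

(ii) *With memory $2p$, it is $O(\chi\bar L\Delta\epsilon^{-2}\ln(2\kappa)+\chi\iota)$, where $\kappa\in[1,m]$ is given by (5) below. If all $L_i=L$, all $\sigma_i=\sigma$, and $\epsilon\le\sigma/m$, then $\kappa=1$.*

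Our main concern is the first term of (3). The last two are noise-free finite-sum terms, which we carry so that the bound is tight throughout the stated range of $\epsilon$.

**Corollary 3 (Network-Averaged Smoothness).** *Replace Assumption 1(b) by the condition of [4], namely $\frac1m\sum_i\delta_i(x,y)\le\hat L^2\|x-y\|^2$. For $\epsilon^2\le c\hat L\Delta/2$, the minimax sample complexity is*
$$\Theta\Big(\frac{\hat L\langle\sigma\rangle_{2/3}\Delta}{\epsilon^3}+\frac{\langle\sigma\rangle_1^2}{\epsilon^2}+\frac{\sqrt m\,\hat L\Delta}{\epsilon^2}+m\Big).$$
*Algorithm 1 attains it with the communication and memory costs of Theorem 2, where $\bar L$ is replaced by $\hat L$ and $\kappa=m$.*

Thus the lower bound of [4] has the correct order, and it extends to all randomized algorithms.

### 3.3 Proofs of the Theoretical Results

We state the key lemmas here and prove them in the appendix. To treat both smoothness conditions together, fix numbers $M_i$ and $\Lambda$ such that $f$ is $\Lambda$-smooth and
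$$\frac1m\sum_i\frac{\delta_i(x,y)}{M_i^2}\le\|x-y\|^2,\qquad \frac{L_i}{\sqrt m}\le M_i\le\sqrt m\,\Lambda.\tag{4}$$
Take integers $B_i\ge4$, a step size $\eta\le1/(6\Lambda)$, and $\rho_0\in(0,1]$. Set
$$a_i=\frac{6\eta M_i}{\sqrt{mB_i}},\quad b_i=a_iB_i,\quad \kappa=\max_i\max\Big\{1,\frac{L_i^2}{M_i^2},\frac{M_i^2}{\Lambda^2},ma_i\Big\},\quad\rho=\frac1{5\kappa^2}.\tag{5}$$
Then $a_i\le1/2$ and $\kappa\le m$.

Lemmas 1–3 hold for both versions of the algorithm under Assumption 1, (4), and (5). They use the notation
$$e_{i,t}=u_{i,t}-\nabla f_i(x_{i,t}),\qquad\delta_{i,t}=\mathbb E\,\delta_i(x_{i,t+1},x_{i,t}),$$
$$V=\frac1{m^2}\sum_i\frac{\sigma_i^2}{B_i},\qquad Z=\rho_0^2(G_0^2+mV),\qquad\mathcal E=TV+\frac1{m^2}\sum_i\sum_{t<T}\frac{\delta_{i,t}}{a_ib_i}.$$

The first lemma rests on the fact that the errors of different nodes stay uncorrelated, although the iterates couple them.

**Lemma 1 (Estimator Error).** *We have*
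$$\sum_{t<T}\mathbb E\|\bar e_t\|^2\le2\mathcal E,\qquad \mathcal U:=\frac1m\sum_{t<T}\mathbb E\|\mathbf u_{t+1}-\mathbf u_t\|^2\le6\kappa\mathcal E.$$

The increments of the estimators then control the disagreement between nodes.

**Lemma 2 (Consensus Error).** *The quantity $\mathcal C=\frac1{m\eta^2}\sum_{t\le T}\mathbb E\|\Pi\mathbf x_t\|^2$ satisfies $\kappa^2\mathcal C\le Z+\mathcal E$.*

A descent inequality combines these two bounds.

**Lemma 3 (Convergence Bound).** *We have*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac{\|\Pi\mathbf x_t\|^2}{m\eta^2}\Big]\le\frac{2\Delta}{\eta T}+7V+\frac{3Z}T.$$

Now let a probability vector $\pi$ divide the error $\epsilon^2$ among the nodes. Define the cost of node $i$ by
$$\Psi_i(\pi)=\frac{\sigma_iL_i\Delta}{m^2\pi_i\epsilon^3}+\frac{\sigma_i^2}{m^2\pi_i\epsilon^2}+\frac{L_i\Delta}{m\sqrt{\pi_i}\,\epsilon^2}+1.\tag{6}$$
The same costs govern the upper and the lower bound.

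**Lemma 4 (Achievable Costs).** *Let $\epsilon^2\le2\bar L\Delta$ and let $\pi$ have positive entries. Either version of Algorithm 1 can be tuned to return an $\epsilon^2$-stationary point with at most $C_1\Psi_i(\pi)$ expected calls at each node $i$, where $C_1\ge1$ is universal.*

**Lemma 5 (Unavoidable Costs).** *There is a universal $c\in(0,1)$ for which the following holds when $\epsilon^2\le c\bar L\Delta$. Suppose a randomized algorithm with direct access to all oracles achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance of Assumption 1, with at most $N<\infty$ expected calls. Then for every probability vector $\pi$ there is an instance on which its expected numbers of calls $\nu_i$ satisfy*
$$\sum_{i:\pi_i>0}\frac{\pi_i\nu_i}{\Psi_i(\pi)}\ge c.$$

The difficulty in Lemma 5 is that the noise of different nodes must vary on different length scales, whereas the chain in [8] has only one scale. We add a visible *clock* coordinate, which each node divides into windows of its own length. Each window carries a hidden *key* that only this node can reveal. A hidden chain advances only when enough keys for the current clock value are known, so one chain imposes the costs of all scales together.

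Theorems 1 and 2 follow from Lemmas 4 and 5 by choosing $\pi$.

## 4 Illustrative Examples

We compare guarantees on three profiles. These are evaluations of the bounds; we report no numerical experiments.

**1) One noisy node.** Let all $L_i=L$, let $\sigma_1=\sigma$, and let the other nodes be noiseless. The coefficient of $\Delta\epsilon^{-3}$ is as follows.

| ProxGT-SR-O [3] | D-NSS-VR [4] | Corollary 3 | Theorem 2 |
|---|---|---|---|
| $L\sigma/m^{1/2}$ | $L\sigma/m$ | $L\sigma/m^{3/2}$ | $L\sigma/m^2$ |

The last two entries are both tight. Hence node-wise and network-averaged smoothness lead to different complexities even when all $L_i$ are equal.

**2) Noise and curvature at different nodes.** Give half of the nodes the constants $(\sigma,L/r)$ and the other half $(\sigma/r,L)$, with $r\ge1$. The coefficient $\langle L\rangle_2\langle\sigma\rangle_1$ from [4] is at least $\sigma L/3$, while ours equals $\sigma L/r$. The gain is unbounded already for $m=2$.

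**3) Identical constants.** In the setting of [1], the leading term of (3) is $\sigma L\Delta\epsilon^{-3}$. This is a factor $\sqrt m$ below GT-STORM and agrees with [3, 4]. Our gain over [3, 4] in this case lies in the other two resources. The low-memory version keeps one auxiliary vector instead of at least two. For $\epsilon\le\sigma/m$, the tracking version removes both the factor $\ln m$ and the term $\sigma/\epsilon$ from their round counts. It thereby meets the lower bound of [15, 16] up to the additive term $\chi\iota$.

## 5 Conclusion

We determined the minimax rate and sample complexity of decentralized non-convex learning for arbitrary node-wise noise and smoothness constants. NM-STORM attains them with $\tilde O(\epsilon^{-2})$ rounds and one auxiliary vector per node. Unlike GT-STORM, it uses an initial batch and several gossip rounds per iteration, and its tuning needs the node-wise constants. We do not claim that its communication cost is optimal for unequal nodes.

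## A Proof of Main Results

### A.1 Proof for Lemma 1

All second moments below are finite, by induction on $t$. Let $E_{i,t}=\mathbb E\|e_{i,t}\|^2$. The summand in Step 2b is
$$D=\nabla f_i(x_{i,t+1};\zeta)-\nabla f_i(x_{i,t};\zeta)+a_i\big(\nabla f_i(x_{i,t};\zeta)-u_{i,t}\big).$$
It satisfies $\mathbb E\|D\|^2\le2\gamma_{i,t}$, where $\gamma_{i,t}=\delta_{i,t}+a_i^2(\sigma_i^2+E_{i,t})$.

Condition on the history before Step 2b. The increment $u_{i,t+1}-u_{i,t}$ is a compound Poisson sum divided by $b_i$. Its mean is
$$\mathbb E_\zeta D=\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t})-a_ie_{i,t},$$
and its variance is $\mathbb E_\zeta\|D\|^2/b_i$. Hence
$$e_{i,t+1}=(1-a_i)e_{i,t}+\omega_{i,t},\qquad\mathbb E\|\omega_{i,t}\|^2\le2\gamma_{i,t}/b_i,$$
where the $\omega_{i,t}$ are conditionally centered and conditionally independent across nodes.

For $i\ne j$ this gives
$$\mathbb E\langle e_{i,t+1},e_{j,t+1}\rangle=(1-a_i)(1-a_j)\,\mathbb E\langle e_{i,t},e_{j,t}\rangle.$$
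The initial errors are independent and centered, so all these cross terms vanish. Thus $\mathbb E\|\bar e_t\|^2=m^{-2}\sum_iE_{i,t}$.

Since $a_i\le1/2$ and $B_i\ge4$, we have $(1-a_i)^2+2a_i/B_i\le1-a_i$. Therefore
$$E_{i,t+1}-\frac{2\sigma_i^2}{B_i}\le(1-a_i)\Big(E_{i,t}-\frac{2\sigma_i^2}{B_i}\Big)+\frac{2\delta_{i,t}}{b_i}.$$
As $E_{i,0}\le\sigma_i^2/B_i$, unrolling yields
$$E_{i,t}\le\frac{2\sigma_i^2}{B_i}+\frac2{b_i}\sum_{s<t}(1-a_i)^{t-1-s}\delta_{i,s}.$$
Summing over $i$ and $t<T$ gives $m^{-2}\sum_{i,t}E_{i,t}\le2\mathcal E$, which is the first claim.

For the second claim, note that $ma_ib_i=36\eta^2M_i^2\le\kappa$ and $ma_i\le\kappa$. Hence
$$\mathbb E\|u_{i,t+1}-u_{i,t}\|^2\le2\Big(1+\frac1{b_i}\Big)\gamma_{i,t}\le\frac{4\kappa}m\Big(\frac{\delta_{i,t}}{a_ib_i}+\frac{\sigma_i^2+E_{i,t}}{B_i}\Big).$$
Summing and using $B_i\ge4$ gives $\mathcal U\le4\kappa(\mathcal E+\mathcal E/2)=6\kappa\mathcal E$. ∎

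### A.2 Proof for Lemma 2

By (2) and $\rho\le1/2$,
$$\|\Pi\mathbf x_{t+1}\|^2\le\tfrac12\|\Pi\mathbf x_t\|^2+2\rho^2\eta^2\|\Pi\mathbf v_t\|^2,$$
$$\|\Pi\mathbf v_{t+1}\|^2\le\tfrac12\|\Pi\mathbf v_t\|^2+\tfrac12\|\mathbf u_{t+1}-\mathbf u_t\|^2.$$
We have $\Pi\mathbf x_0=0$. Also $\frac1m\mathbb E\|\mathbf u_0\|^2\le G_0^2+mV$, so $\frac1m\mathbb E\|\Pi\mathbf v_0\|^2\le Z$. Summing the two recursions gives
$$\mathcal C\le\frac{4\rho^2}m\sum_{t<T}\mathbb E\|\Pi\mathbf v_t\|^2\le4\rho^2(2Z+\mathcal U).\tag{7}$$

In the low-memory version, the first inequality of (7) holds with $\rho\rho_0/T$ in place of $\rho$. Moreover,
$$\|\mathbf u_t\|^2\le2\|\mathbf u_0\|^2+2t\sum_{s<t}\|\mathbf u_{s+1}-\mathbf u_s\|^2 .$$
Thus $\frac1m\sum_{t<T}\mathbb E\|\Pi\mathbf v_t\|^2\le2TZ/\rho_0^2+T^2\mathcal U$, and again $\mathcal C\le4\rho^2(2Z+\mathcal U)$.

In both versions, Lemma 1 now gives $\kappa^2\mathcal C\le\frac4{25\kappa^2}(2Z+6\kappa\mathcal E)\le Z+\mathcal E$. ∎

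### A.3 Proof for Lemma 3

Mixing preserves averages, so $\bar v_t=\bar u_t$ and $\bar x_{t+1}=\bar x_t-\eta\bar u_t$. Put
$$\mathcal G=\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad\mathcal V=\sum_{t<T}\mathbb E\|\bar u_t\|^2.$$

The function $\sqrt{\delta_i}$ obeys the triangle inequality. Hence
$$\delta_i(x_{i,t+1},x_{i,t})\le3\delta_i(\bar x_{t+1},\bar x_t)+3L_i^2\big(\|x_{i,t+1}-\bar x_{t+1}\|^2+\|x_{i,t}-\bar x_t\|^2\big).$$
Using $a_ib_i=36\eta^2M_i^2/m$, condition (4), and $L_i^2\le\kappa M_i^2$, we obtain $\mathcal E\le TV+(3\mathcal V+6\kappa\mathcal C)/36$. Lemma 2 turns this into
$$\mathcal E\le\tfrac65TV+\tfrac1{10}\mathcal V+\tfrac15Z.\tag{8}$$

Smoothness of $f$ gives
$$f(\bar x_{t+1})\le f(\bar x_t)-\frac\eta2\|\nabla f(\bar x_t)\|^2-\frac\eta2(1-\eta\Lambda)\|\bar u_t\|^2+\frac\eta2\|\bar u_t-\nabla f(\bar x_t)\|^2.$$
Since $L_i\le\kappa\Lambda$, the last squared norm is at most $2\|\bar e_t\|^2+2\kappa^2\Lambda^2\|\Pi\mathbf x_t\|^2/m$. Sum over $t$ and apply Lemma 1:
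$$\mathcal G+\tfrac56\mathcal V\le\frac{2\Delta}\eta+4\mathcal E+\frac{\kappa^2\mathcal C}{18}.$$
Add $\mathcal C$ to both sides, then use Lemma 2 and (8):
$$\mathcal G+\mathcal C+\tfrac56\mathcal V\le\frac{2\Delta}\eta+\tfrac{91}{18}\mathcal E+\tfrac{19}{18}Z\le\frac{2\Delta}\eta+7TV+\tfrac56\mathcal V+3Z.$$
Cancel $\frac56\mathcal V$ and divide by $T$. ∎

### A.4 Proof for Lemma 4

Let $\ell_i=L_i/(m\bar L)$, so that $\sum_i\ell_i=1$. Put
$$\pi'=\frac{\pi+\ell}2,\qquad M_i=\frac{L_i}{\sqrt{m\pi_i'}},\qquad\Lambda=2\bar L.$$
Condition (4) holds because $\sum_i\pi_i'=1$ and $M_i^2/m=\bar L^2\ell_i^2/\pi_i'\le2\bar L^2$. Choose
$$B_i=4+\Big\lceil\frac{21\sigma_i^2}{m^2\pi_i'\epsilon^2}\Big\rceil,\quad\eta=\frac1{6\Lambda},\quad T=\Big\lceil\frac{6\Delta}{\eta\epsilon^2}\Big\rceil,\quad\rho_0=\frac{\epsilon}{3\sqrt{G_0^2+m\epsilon^2}}.\tag{9}$$
Then $V\le\epsilon^2/21$, and each term on the right of Lemma 3 is at most $\epsilon^2/3$. By Step 3, the output is $\epsilon^2$-stationary.

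Since $\epsilon^2\le2\bar L\Delta$, we have $\eta T=O(\Delta/\epsilon^2)$. The expected number of calls at node $i$ is therefore at most
$$B_i+2Tb_i=B_i+O\Big(\frac\Delta{\epsilon^2}M_i\sqrt{\frac{B_i}m}\Big).\tag{10}$$
Substituting $M_i$ and $B_i$ bounds this by $O(\Psi_i(\pi'))$. Finally, $\Psi_i(\pi')\le2\Psi_i(\pi)$. ∎

### A.5 Proof for Lemma 5

Symbols introduced here are local to this proof. Keep $\ell_i=L_i/(m\bar L)$. An integer $n\ge1$ and numbers $s_i\ge0$ will be fixed in Step 3. For nodes with $\pi_i>0$, put
$$q_i=\frac{\pi_i}{\pi_i+s_i^2},\qquad h_i=\Big\lceil\frac{4\sqrt{\pi_i+s_i^2}}{\ell_i}\Big\rceil.$$

**Step 1: The global objective.** Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$w(s)=\phi(s+2)-\phi(s+1),\qquad\Gamma(s)=\phi(8s),$$
$$\psi(s)=\int_0^s\big(1-\phi(|u|-1)\big)\,du,\qquad\theta(s)=\int_s^0\phi(-u)\,du.$$
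These functions have the following properties.

- The bump $w$ is nonnegative and vanishes outside $(-1,1)$. It satisfies $\sum_{k\in\mathbb Z}w(s-k)=1$, so $\int w=1$.
- The function $\psi$ is nondecreasing and $|\psi|\le3$. Also $\psi(s)=s$ on $[-2,2]$, and $\psi'=0$ outside $(-3,3)$.
- The function $\theta$ is nonnegative and nonincreasing. It vanishes on $[-1,\infty)$, and $\theta'=-1$ on $(-\infty,-2]$.

Checking the ranges $s\le-2$, $|s|\le2$, and $s\ge2$ shows that
$$\omega\psi'(s)-\theta'(s)\ge\omega(1-\phi(s))\qquad\text{for }\omega\in[0,1].\tag{11}$$

The variable $\xi=(\tau,z,y)$ has three parts: a *clock* $\tau\in\mathbb R$, *links* $z_1,\dots,z_n$, and *keys* $y_{ik}$ for $\pi_i>0$ and $0\le k\le\lceil n/h_i\rceil$. Links and keys are the *hidden* coordinates. Write
$$\hat y_{ik}=y_{ik}/\sqrt{\pi_i},\qquad w_{ik}=w(\tau/h_i-k),\qquad w_t=w(\tau-t).$$
Key $(i,k)$ is *active* if $|\tau/h_i-k|<1$. At most two keys per node are active, and at most two of the $w_t$ are nonzero. Set
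$$P=\sum_{i,k}\pi_iw_{ik}\phi(\hat y_{ik}),\qquad Q=\sum_{t\le0}w_t+\sum_{t=1}^nw_t\phi(z_t),$$
$$Y=\sum_{i,k}\pi_iw_{ik}\psi(\hat y_{ik}),\qquad X=\sum_{t=1}^nw_t\psi(z_t),\qquad K=Y+\Gamma(P)\Gamma(Q)(3+X).$$

Consider a line with unit direction $(\dot\tau,\dot z,\dot y)$. Since $h_i\ge1$, a summand of $P$ or $Y$ has first derivative $O(\pi_i+\sqrt{\pi_i}|\dot y_{ik}|)$ and second derivative $O(\pi_i+\dot y_{ik}^2)$ along it. Only active keys contribute. By Cauchy–Schwarz, $P$ and $Y$ have values, gradients, and Hessians of norm $O(1)$. The same holds for $Q$ and $X$, and hence for $K$.

Choose a universal constant $A$ with $|\partial_\tau K|\le A/2-1$, and define
$$F(\xi)=A\int_0^\tau\big(1-2Q(u,z)\big)\,du-K+\sum_t\theta(z_t)+\sum_{i,k}\pi_i\theta(\hat y_{ik}).$$
We claim:

- **(F1)** $\|\nabla^2F\|=O(1)$ and $F(0)-\inf F=O(n)$.
- **(F2)** $\nabla F$ is bounded and $\langle\nabla F(\xi),\xi\rangle$ is bounded below, by constants that may depend on the parameters.
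- **(F3)** If $z_n\le1$, then $\|\nabla F(\xi)\|\ge1/6$.

*Proof of (F1).* The integral depends on $z$ only through $-2\sum_t\phi(z_t)\int_0^\tau w(u-t)\,du$, and each inner integral lies in $[0,1]$. Its Hessian therefore has a bounded diagonal and at most four other nonzero entries, all bounded. The $\theta$ terms have bounded diagonal Hessians.

Next, $Q\in[0,1]$, with $Q=1$ for $\tau\le0$ and $Q=0$ for $\tau\ge n+1$. Hence the integral is at least $-(n+1)$. Since $K\le9$ and $F(0)=0$, the gap is at most $A(n+1)+9$.

*Proof of (F2).* Each partial derivative is bounded. Because $3+X\ge0$, each term of $F$ is nonincreasing in every hidden coordinate. The partial derivative in a hidden coordinate vanishes once that coordinate exceeds $3$. Finally,
$$\partial_\tau F=A(1-2Q)-\partial_\tau K$$
has the sign of $\tau$ outside $[0,n+1]$. So each summand of $\langle\nabla F(\xi),\xi\rangle$ is bounded below.

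*Proof of (F3).* Suppose $z_n\le1$ and $\|\nabla F\|<1/6$. The formula for $\partial_\tau F$ forces $1/4<Q<3/4$. Since $Q=1$ for $\tau\le0$ and $Q=w_n\phi(z_n)=0$ for $\tau\ge n$, we get $0<\tau<n$. In this range $\sum_kw_{ik}=1$ and $\sum_{t\le n}w_t=1$.

By monotonicity and (11), $-\partial_{y_{ik}}F\ge\sqrt{\pi_i}\,w_{ik}(1-\phi(\hat y_{ik}))$. Thus
$$1-P\le\sum_{(i,k)\text{ active}}\sqrt{\pi_i}\,|\partial_{y_{ik}}F|\le\sqrt2\,\|\nabla F\|<\tfrac14.$$
It follows that $\Gamma(P)=\Gamma(Q)=1$. Monotonicity and (11) now give $-\partial_{z_t}F\ge w_t(1-\phi(z_t))$. Summing over the at most two links with $w_t>0$ yields $1-Q\le\sqrt2\|\nabla F\|<1/4$. This contradicts $Q<3/4$.

**Step 2: The local sample functions.** Let
$$H_{ik}(\xi)=\sqrt{\pi_i}\,h_i\,w(\tau/h_i-k)\,\psi(y_{ik}/h_i).$$
Then $\|\nabla H_{ik}\|=O(\sqrt{\pi_i})$ and $\|\nabla^2H_{ik}\|=O(\sqrt{\pi_i}/h_i)=O(\sqrt{q_i}\,\ell_i)$. The function $H_{ik}$ and its derivatives vanish when the key is inactive.

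A sample at node $i$ is a vector $\zeta=(\zeta_k)$ of independent $\mathrm{Bernoulli}(q_i)$ bits. Define
$$\Phi_i(\xi;\zeta)=\ell_i\Big(F+\sum_{j,k}H_{jk}\Big)-\sum_k\frac{\zeta_k}{q_i}H_{ik},$$
where the last sum is empty if $\pi_i=0$. Since $\sum_i\ell_i=1$, we have $\sum_i\mathbb E\Phi_i=F$.

The function in parentheses has a Hessian of norm $O(1+\sum_j\ell_j)=O(1)$. At most two keys of node $i$ are active, $\mathbb E(\zeta_k/q_i)^2=1/q_i$, and $\pi_i(1-q_i)/q_i=s_i^2$. Hence, at every point,
$$\mathbb E\|\nabla\Phi_i-\mathbb E\nabla\Phi_i\|^2=O(s_i^2),\qquad\mathbb E\|\nabla^2\Phi_i\|^2=O(\ell_i^2).\tag{12}$$

**Step 3: Embedding and scaling.** Let $x$ have one entry for the clock and a block of $d$ entries for each hidden coordinate $a$. Draw independent uniform indices $J_a\in\{1,\dots,d\}$. For $R>0$, put
$$\varrho(x)=R\,\psi(\|x\|/R)\,\frac{x}{\|x\|},\qquad g(x)=R\,\theta(-\|x\|/R),$$
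with $\varrho(0)=0$. The map $\varrho$ is the identity for $\|x\|\le2R$, and $\|\varrho\|\le3R$. Its Jacobian has norm at most $1$. The gradient of $g$ is $\phi(\|x\|/R)\,x/\|x\|$. The second derivatives of $\varrho$ and $g$ are $O(1/R)$ in every dimension.

Let $\xi(x)$ consist of the clock entry of $\varrho(x)$ and, for each $a$, entry $J_a$ of block $a$ of $\varrho(x)$. Set
$$\tilde\Phi_i(x;\zeta)=\Phi_i(\xi(x);\zeta)+\ell_ig(x),\qquad\tilde F(x)=F(\xi(x))+g(x).$$
The gradients of the $\Phi_i$ are bounded. So for $R$ large enough, independently of $d$ and $J$, the bounds (12) also hold for $\tilde\Phi_i$. Integrating the Hessian along segments and applying Jensen's inequality gives average smoothness. Thus, for a universal $C_0$:

- $\tilde\Phi_i$ has gradient variance at most $C_0^2s_i^2$;
- $\tilde\Phi_i$ has average smoothness constant $C_0\ell_i$;
- $\tilde F(0)-\inf\tilde F\le C_0n$.

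For $R$ large we also have
$$z_n(x)\le1\quad\Longrightarrow\quad\|\nabla\tilde F(x)\|\ge1/13.\tag{13}$$
To see this, suppose first that $\phi(\|x\|/R)\le1/12$. Then $\|x\|<2R$, and (F3) gives $\|\nabla\tilde F\|\ge1/6-1/12$. Otherwise $\|x\|>R$, and the radial derivative of $\tilde F$ equals
$$\phi(\|x\|/R)+\frac{\psi'(\|x\|/R)}{R\,\psi(\|x\|/R)}\langle\nabla F(\xi),\xi\rangle.$$
Here $0\le\psi'\le1\le\psi$. By (F2), the expression is at least $1/13$ for large $R$, again independently of $d$ and $J$.

Now take $x^0=0$ and
$$\alpha=26\epsilon,\qquad\beta=\frac{C_0\alpha}{\bar L},\qquad s_i=\frac{\sigma_i}{C_0m\alpha},\qquad n=\Big\lfloor\frac{\bar L\Delta}{C_0^2\alpha^2}\Big\rfloor,$$
$$f_i(x;\zeta)=m\alpha\beta\,\tilde\Phi_i(x/\beta;\zeta).$$
For $c$ small, $n\ge1$. The three bounds above give Assumption 1 for every $J$. The sample gradients are bounded uniformly in $J$ and $d$, so one value of $G_0$ serves for the whole family.

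From now on we describe queries in the rescaled variable $x/\beta$. By (13), $\|\nabla f\|\ge2\epsilon$ whenever $z_n\le1$. Markov's inequality shows that the output has $z_n>1$ with probability at least $3/4$.

**Step 4: Hidden coordinates cannot be guessed.** We maintain a set $S$ of *disclosed* hidden coordinates, initially empty. Let $\xi^S$ be $\xi$ with the undisclosed hidden coordinates set to zero. A call to node $i$ at $x$ with sample $\zeta$ enlarges $S$ to $S'$ by adding:

- every active key $(i,k)$ with $\zeta_k=1$;
- every link $t$ for which $\Gamma(P)\Gamma(Q)w_t>0$ at $\xi^S(x)$.

Let $r=\min_{\pi_i>0}\sqrt{\pi_i}\le1$. Call a query or output point *lucky* if $|\xi_a(x)|\ge r$ for some $a$ that is undisclosed when the point is chosen.

Consider a neighborhood of a query that is not lucky. There the undisclosed coordinates do not affect $P$, $Q$, the integral, or the $\theta$ terms, and $\psi$ acts on them as the identity. The contribution of an undisclosed key $(j,k)$ to $F$ is $-\sqrt{\pi_j}\,w_{jk}y_{jk}$, which cancels against $H_{jk}$. Therefore
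$$\Phi_i(\xi;\zeta)-\Phi_i(\xi^{S'};\zeta)=-\sum_{k:(i,k)\notin S'}\frac{\zeta_k\sqrt{\pi_i}}{q_i}w_{ik}\,y_{ik}-\sum_{t\notin S'}\ell_i\Gamma(P)\Gamma(Q)w_t\,z_t.$$
Each coefficient of $y_{ik}$ or $z_t$ on the right is smooth and nonnegative. By the definition of $S'$ it vanishes at the query, so its gradient vanishes there too. Hence replacing $\xi(\cdot)$ by $\xi^{S'}(\cdot)$ changes neither the value nor the gradient returned.

Define the *censored run* by always making this replacement. It agrees with the real run up to and including the choice of the first lucky point. Fix $a$ and all randomness other than $J_a$. In the censored run, the points chosen while $a$ is undisclosed do not depend on $J_a$. At each of them, at most $9R^2/r^2$ entries of $\varrho(x)$ have modulus at least $r$.

Let $D$ be the number of hidden coordinates. By a union bound, the probability of a lucky point among the first $\lfloor8N\rfloor+1$ points is at most
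$$\frac{9(8N+1)DR^2}{r^2d}.$$
Choose $d$ so that this is at most $1/8$. The probability of more than $8N$ calls is also at most $1/8$. An output with $z_n>1$ is lucky unless link $n$ has been disclosed. Thus, in the real run,
$$\Pr(\text{link }n\text{ is disclosed})\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12.\tag{14}$$

**Step 5: Counting keys.** Suppose the disclosed links are $1,\dots,t-1$. Then $Q(\xi^S)>0$ requires $\tau<t$, while $w_{t'}>0$ requires $\tau>t'-1$. So links are disclosed one at a time and in order. Link $t$ is disclosed at a query with $\tau\in(t-1,t)$ and $P(\xi^S)>1/8$.

Let $I$ be the set of nodes with $\pi_i>0$ and $4\sqrt{\pi_i+s_i^2}\ge\ell_i$. The other nodes have total $\pi$-weight at most $\sum_i\ell_i^2/16\le1/16$, so they contribute at most $1/16$ to $P$. Consequently, when a link is disclosed, the sum of $\pi_i$ over the disclosed active keys $(i,k)$ with $i\in I$ exceeds $1/16$.

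Key $(i,k)$ is active on $(h_i(k-1),h_i(k+1))$. This window meets at most $\min\{2h_i,n\}$ of the intervals $(t-1,t)$, $1\le t\le n$. Let $k_i$ be the final number of disclosed keys of node $i$. If link $n$ is disclosed, summing over the links gives
$$\sum_{i\in I}\pi_i\min\{2h_i,n\}\,k_i\ge n/16.\tag{15}$$

Say that a call *reads* the bits of its sample that belong to active keys. There are at most two such bits. For fixed $J$, the replies depend on the samples only through the bits read so far. A new key is disclosed only when a bit read for the first time equals $1$, which has conditional probability $q_i$. Hence $\mathbb Ek_i\le2q_i\bar\nu_i$, where $\bar\nu_i$ is the average of $\nu_i$ over $J$. With (14) and (15), this yields
$$\sum_{i\in I}\pi_i\bar\nu_i\,\frac{q_i\min\{2h_i,n\}}n\ge\frac1{64}.$$

For $i\in I$ we have $h_i\le8\sqrt{\pi_i+s_i^2}/\ell_i$. Therefore, reading $1/0$ as $\infty$,
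$$\frac{q_i\min\{2h_i,n\}}n\le\min\Big\{\frac{16\pi_i}{n\ell_is_i},\ \frac{\pi_i}{s_i^2},\ \frac{16\sqrt{\pi_i}}{n\ell_i},\ 1\Big\}=O\Big(\frac1{\Psi_i(\pi)}\Big).$$
The last step uses $n\ell_i=\Theta(L_i\Delta/(m\epsilon^2))$ and $s_i=\Theta(\sigma_i/(m\epsilon))$. The claimed inequality thus holds on average over $J$, and so for some $J$. ∎

### A.6 Proof for Theorem 1

Here and below, a probability vector proportional to the zero vector is taken to be uniform. The corresponding term of the bound is then zero and needs no proof. Identities involving $\Psi_i(\pi)$ are asserted for $\pi_i>0$. Put
$$A_1=\frac1{m^2}\sum_i\frac{\sigma_iL_i}{N_i},\qquad A_2=\frac1{m^2}\sum_i\frac{\sigma_i^2}{N_i},\qquad A_3=\frac1{m^2}\sum_i\frac{L_i^2}{N_i^2},$$
so that $\mathcal R=(\Delta A_1)^{2/3}+A_2+\Delta\sqrt{A_3}$. Let $\pi^{(j)}$ be proportional to the summands of $A_j$. At $\pi=\pi^{(j)}$, the $j$th term of (6) equals $N_i\vartheta_j$, where
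$$\vartheta_1=\frac{\Delta A_1}{\epsilon^3},\qquad\vartheta_2=\frac{A_2}{\epsilon^2},\qquad\vartheta_3=\frac{\Delta\sqrt{A_3}}{\epsilon^2}.$$

*Upper bound.* Let $\pi$ be the average of the three vectors. It is positive because $\pi^{(3)}$ is. Take $\epsilon^2=18C_1\mathcal R$ and $N_0=2C_1$. Then each $\vartheta_j\le1/(18C_1)$, so
$$C_1\Psi_i(\pi)\le C_1+3C_1N_i(\vartheta_1+\vartheta_2+\vartheta_3)\le N_i.$$
If $\epsilon^2\le2\bar L\Delta$, apply Lemma 4. Otherwise return $x^0$. The error is at most $\min\{18C_1\mathcal R,2\bar L\Delta\}$.

*Lower bound.* Suppose an algorithm respects the budgets and has worst-case error at most $\epsilon^2\le c\bar L\Delta$. Apply Lemma 5 with $\pi^{(j)}$. Since $\nu_i\le N_i$ and $\Psi_i(\pi^{(j)})\ge N_i\vartheta_j$, we get $\vartheta_j\le1/c$ for $j=1,2,3$. Hence $\epsilon^2=\Omega(\mathcal R)$. ∎

### A.7 Proof for Theorem 2

Let $S_1,\dots,S_4$ be the four terms of (3). Let $\pi^{(1)},\dots,\pi^{(4)}$ be proportional to $\sqrt{\sigma_iL_i}$, $\sigma_i$, $L_i^{2/3}$, and $1$, respectively. Substitution shows that, at $\pi=\pi^{(j)}$, the $j$th term of (6) equals $\pi_i^{(j)}S_j$.

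*Samples.* Lemma 5 with $\pi^{(j)}$ gives an instance with $\sum_i\nu_i\ge cS_j$. Taking the largest $S_j$ proves the lower bound. If $\pi$ is the average of the four vectors, then $\sum_i\Psi_i(\pi)\le4\sum_jS_j$. Lemma 4 then proves the upper bound.

*Rounds.* By (9), $T=O(\bar L\Delta/\epsilon^2)$. The initial and final mixing steps cost $O(\chi\iota)$ rounds. One iteration costs $O(\chi\ln(2\kappa))$ rounds with tracking. In the low-memory version it costs $O(\chi\ln(2T/(\rho\rho_0)))=O(\chi\iota)$ rounds.

*Identical constants.* In this case $\pi'$ is uniform, $M_i=L$, and $\Lambda=2L$. If $\epsilon\le\sigma/m$, then $B_i\ge21m$, so $ma_i=\frac12\sqrt{m/B_i}\le1$. Hence $\kappa=1$. ∎

### A.8 Proof for Corollary 3

Let $\mu$ be the probability vector proportional to $\sigma_i^{2/3}$, so that $\sigma_i=(m\mu_i)^{3/2}\langle\sigma\rangle_{2/3}$.

*Upper bound.* The averaged condition implies Assumption 1(b) with $L_i=\sqrt m\hat L$. It also makes $f$ an $\hat L$-smooth function. So (4) holds with $M_i=\Lambda=\hat L$, and $\kappa=m$.

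Use the parameters (9), where $\pi'$ is now the average of $\mu$, the uniform vector, and the vector proportional to $\sigma_i$. Lemma 3 again gives an $\epsilon^2$-stationary output. Moreover,
$$\sum_iB_i=O\Big(m+\frac{\langle\sigma\rangle_1^2}{\epsilon^2}\Big),$$
$$\sum_i\sqrt{\frac{B_i}m}=O\Big(\sqrt m+\frac1{m^{3/2}\epsilon}\sum_{i:\mu_i>0}\frac{\sigma_i}{\sqrt{\mu_i}}\Big)=O\Big(\sqrt m+\frac{\langle\sigma\rangle_{2/3}}\epsilon\Big).$$
Summing (10) over the nodes gives the claimed sample complexity. Rounds are counted as in Section A.7.

*Lower bound.* Put $L_i^2=\hat L^2(1+m\mu_i)/2$. Then $\langle L\rangle_2=\hat L$, so every instance of Assumption 1 with these constants satisfies the averaged condition. Also
$$L_i\ge\frac{\hat L}{\sqrt2},\qquad\sigma_iL_i\ge(m\mu_i)^2\,\frac{\hat L\langle\sigma\rangle_{2/3}}{\sqrt2}.$$
Hence $\bar L\ge\langle L\rangle_{2/3}\ge\hat L/\sqrt2$ and $\langle\sigma L\rangle_{1/2}\ge\hat L\langle\sigma\rangle_{2/3}/\sqrt2$. Theorem 2 now gives the lower bound. ∎
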